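# A Short Convergence Proof for Approximate Relative Value Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the convergence theorem of Sharma, Jafarnia-Jahromi and Jain for approximate relative value learning (ARVL) in average-reward MDPs with continuous states. The proof consists of a variance bound, a covering argument and one scalar recursion. It needs no random contraction coefficient, no dominating Markov chain, and no consistency theorem for density estimation or regression. The printed theorem omits two conditions without which it is false: an upper bound on the number of neighbors, and full support of the sampling distribution. We give counterexamples, and prove the theorem with these conditions supplied, at the original sample size and under otherwise weaker hypotheses. On convex state spaces, the same proof reduces the number of sampled states from order $\epsilon^{-2d}$ to order $\epsilon^{-d}$, up to logarithms.

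## 1 INTRODUCTION

Relative value iteration solves an average-reward Markov decision process (MDP) whose Bellman operator contracts the span semi-norm [8]. When the state space is continuous and the transition kernel is unknown, both the operator and the value function must be approximated. Local averaging is a classical way to do this stably [4, 11]. The ARVL algorithm of Sharma, Jafarnia-Jahromi and Jain [12] estimates the transitions by kernel smoothing and fits the value function by nearest neighbors.

The analysis in [12] imports three results. Strong $L_1$ consistency of kernel density estimates [2] is used to argue that the random Bellman operator contracts with high probability. Uniform consistency of nearest neighbor regression with noisy responses [1] bounds the one-step error. Finally, a theorem of Gupta, Jain and Glynn [6], which extends [7], dominates the error by a Markov chain on the natural numbers and analyzes its invariant distribution. We know of no other proof of the theorem.

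Three observations remove these three ingredients.

1. Each density estimate is integrated against just one function, which was fixed before the samples were drawn. So it suffices to control a scalar sample mean.
2. The nearest neighbor fit is linear and averages its inputs. So its accuracy matters only for one noiseless Lipschitz function, the optimal value function.
3. The expected excess of the error over $\epsilon/2$ is controlled by a linear recursion. The same recursion controls the size of the iterates.

The individual tools are known. Propagating errors through the exact operator and conditioning on the past are standard for fitted value iteration [10]. The use of averaging is due to Gordon [4]. Bounding the distance to the neighbors is a standard step in nearest neighbor theory [1, 9]. Closest to our last step, Gupta and Haskell [5] combine contraction in expectation, up to an additive error, with Markov's inequality. Applied directly to the error of ARVL, this would require a fitting error of order $\epsilon\delta$, and hence a sample size polynomial in $1/\delta$. Applying it to the excess over $\epsilon/2$ keeps the logarithmic dependence stated in [12].

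Our contribution is the resulting self-contained proof, along with the corrections that the statement needs. Section 2 fixes the model, and Section 3 states the algorithm and the theorem. Section 4 contains the proof. Section 5 shows that the corrections cannot be omitted.

## 2 PRELIMINARIES

### 2.1 Exact Bellman operator

The state space $\mathcal X\subset\mathbb R^d$ is compact, and the action space $\mathcal A$ is finite. The reward is $r$ and the transition kernel is $P$. The following conditions are implied by Assumption 2.1 of [12].

**Assumption 2.1.** *There are constants $r_{\max},L_r>0$, $L_p\ge0$ and $\alpha\in[0,1)$ such that, for all states $x,x'$ and actions $a,a'$:*

*(a) $|r(x,a)|\le r_{\max}$ and $|r(x,a)-r(x',a)|\le L_r\|x-x'\|$.*

*(b) $P(\cdot|x,a)$ has a Lebesgue density $p(\cdot|x,a)$, which we set to zero outside $\mathcal X$.*

*(c) $\|p(\cdot|x,a)-p(\cdot|x',a)\|_1\le L_p\|x-x'\|$.*

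*(d) $\|p(\cdot|x,a)-p(\cdot|x',a')\|_1\le2\alpha$.*

By (b), $\mathcal X$ has positive volume. Let $\mu$ be the uniform distribution on it. For a bounded Borel function $v$, put $\operatorname{span}(v)=\sup_{\mathcal X}v-\inf_{\mathcal X}v$ and

$$Tv(x)=\max_{a\in\mathcal A}\Big[r(x,a)+\int v(y)\,p(y|x,a)\,dy\Big].$$

The next lemma is classical [8]. Its short proof is in the appendix.

**Lemma 2.1.** *For bounded Borel $f,g$, we have $\operatorname{span}(Tf-Tg)\le\alpha\operatorname{span}(f-g)$. The optimality equation $Tv^*=v^*+J^*$, with $J^*\in\mathbb R$, has a bounded solution $v^*$, unique up to an additive constant. It satisfies $\operatorname{span}(v^*)\le B$ and is $L$-Lipschitz, where*

$$B=\frac{2r_{\max}}{1-\alpha},\qquad L=L_r+\frac{L_pB}{2}.$$

### 2.2 Approximate Bellman operator

Given independent samples $Y_1,\dots,Y_M$ from $P(\cdot|x,a)$, define

$$\widehat p_M(y|x,a)=\frac1{Mh_M^d}\sum_{j=1}^MK\Big(\frac{y-Y_j}{h_M}\Big).$$

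The operator $\widehat T_M$ is defined like $T$, with $\widehat p_M$ in place of $p$. We use only the following part of Assumption 4.1 of [12]. In particular, we do not need $Mh_M^d\to\infty$.

**Assumption 2.2.** *The kernel $K$ is integrable on $\mathbb R^d$ with $\int K=1$. The bandwidths $h_M$ are positive and tend to $0$.*

### 2.3 Function approximation using $n$ nearest neighbors

Given points $x_1,\dots,x_N$, values $f(x_i)$ and an integer $1\le n\le N$, let $\Pi f(x)$ be the average of $f(x_i)$ over the $n$ points nearest to $x$. Ties are broken by index. The map $\Pi$ is linear, and

$$\min_if(x_i)\le\Pi f(x)\le\max_if(x_i).\tag{1}$$

## 3 ALGORITHM AND THE MAIN RESULT

**Algorithm 1** (ARVL [12]). Fix $N$, $M$, $n$ and a bounded Borel function $v_0$. For $k=1,2,\dots$, using fresh samples each time:

1. Draw $x_1,\dots,x_N$ independently from $\mu$. Let $\Pi_k$ be their nearest neighbor operator.
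2. Form $\widehat p_M(\cdot|x_i,a)$ for every $i$ and $a$.
3. Set $\widehat v_k(x_i)=\widehat T_Mv_{k-1}(x_i)-\min_j\widehat T_Mv_{k-1}(x_j)$.
4. Set $v_k=\Pi_k\widehat v_k$.

The estimate $\widehat p_M$ can have mass outside $\mathcal X$, and [12] does not say how to treat it. We regard the iterates as functions on $\mathbb R^d$, and $\|\cdot\|_\infty$ is the supremum norm there. Outside $\mathcal X$, one may either use the formula in Step 4 or set $v_k=0$. The proof uses only that

$$\|v_k\|_\infty\le\max_i\widehat v_k(x_i)\qquad(k\ge1).\tag{2}$$

Spans are always taken over $\mathcal X$. We take the probability space to be complete, so that these suprema are measurable.

Theorem 3.1 of [12] asserts the following. Given $\epsilon$ and $\delta$, there are constants $B,C$ such that $\mathbb P(\operatorname{span}(v_k-v^*)>\epsilon)$ is at most $\delta$ in the limit $k\to\infty$ and then $M\to\infty$, whenever

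$$N\ge N_0:=2\Big(\frac{8BC}{\epsilon}\Big)^{2d}\log\Big[\frac2\delta\Big(\frac{16BC}{\epsilon}\Big)^d\Big],\qquad n\ge n_0:=\frac N2\Big(\frac{\epsilon}{4BC}\Big)^d.$$

**As printed, this statement is either false or vacuous.** If it allows any $n\le N$, it allows $n=N$, and then every $v_k$ with $k\ge1$ is constant. It can also fail if $\mathcal X$ has points that the samples never approach. Section 5 gives both counterexamples. We therefore bound $n$ above and assume that $\mu$ has support $\mathcal X$. The lower bound on $n$ turns out to be unnecessary. As in [6], we bound upper limits, which does not presuppose that the limits exist.

Given $\epsilon>0$, define

$$\rho=\frac{(1-\alpha)\epsilon}{12L},\qquad m=\inf_{x\in\mathcal X}\mu\{y:\|y-x\|\le\rho\}.$$

Full support gives $m>0$. Indeed, finitely many balls of radius $\rho/2$ centered in $\mathcal X$ cover $\mathcal X$. Each has positive mass, and every ball in the infimum contains one of them.

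**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\mu$ have support $\mathcal X$. Fix $\epsilon>0$ and $\delta\in(0,1)$. For all $N\ge1$ and $1\le n\le\lceil Nm/2\rceil$,*

$$\limsup_{M\to\infty}\,\limsup_{k\to\infty}\,\mathbb P\big(\operatorname{span}(v_k-v^*)>\epsilon\big)\le\frac{4B}{(1-\alpha)\,\epsilon\,m}\,e^{-Nm/7}.\tag{3}$$

*Let $C\ge1/(1-\alpha)$ be any constant large enough that $(\epsilon/(4BC))^d\le m$. Then the right side of (3) is at most $\delta$ for every $N\ge N_0$, and the permitted range of $n$ includes $\lceil n_0\rceil$.*

Enlarging $C$ lowers $n_0$ without changing $m$. So the permitted range can be made to reach any prescribed multiple of $n_0$.

Suppose that $\mathcal X$ is convex with diameter $D$. Shrinking $\mathcal X$ toward $x$ shows that $m\ge\min(1,\rho/D)^d$. The single constant $C=\max(1,3LD/B)/(1-\alpha)$ then works for all $\epsilon\le4B$ and all $\delta$. Moreover, (3) shows that $N$ of order $\epsilon^{-d}\log(1/(\epsilon\delta))$ already suffices as $\epsilon\to0$.

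## 4 ANALYSIS: PROOF OF THEOREM 3.1

With $x_1,\dots,x_N$ the states drawn in iteration $k$, define the estimation error and the fitting error by

$$\Delta_k=\max_i\big|\widehat T_Mv_{k-1}(x_i)-Tv_{k-1}(x_i)\big|,\qquad F_k=\operatorname{span}(\Pi_kv^*-v^*).$$

We bound each in expectation and then combine them in one recursion.

**Error due to density estimation.** We use the continuity of translation in $L_1$: if $f\in L_1(\mathbb R^d)$, then $\|f(\cdot-z)-f\|_1\to0$ as $z\to0$ [3, Proposition 8.5].

**Lemma 4.1.** *For fixed $N$, there are numbers $\gamma_M\to0$ such that $\mathbb E\Delta_k\le\gamma_M\,\mathbb E\|v_{k-1}\|_\infty$ for all $k\ge1$.*

*Proof.* Fix $(x,a)$ and a bounded Borel function $v$. Write $p$ and $\widehat p_M$ for the true and estimated densities at $(x,a)$. The integral $\int v\,\widehat p_M$ is the average of the $M$ i.i.d. variables

$$\int K(u)\,v(Y_j+h_Mu)\,du,$$

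each bounded in absolute value by $\|K\|_1\|v\|_\infty$. Its standard deviation is therefore at most $\|K\|_1\|v\|_\infty/\sqrt M$. Its mean is $\iint K(u)\,v(y)\,p(y-h_Mu)\,dy\,du$. Since $\int K=1$, we obtain

$$\mathbb E\Big|\int v\,\widehat p_M-\int v\,p\Big|\le b_M(x,a)\,\|v\|_\infty,\tag{4}$$

where

$$b_M(x,a)=\frac{\|K\|_1}{\sqrt M}+\int|K(u)|\,\|p(\cdot-h_Mu)-p\|_1\,du.$$

We have $b_M\le3\|K\|_1$. Also $b_M\to0$ pointwise, by continuity of translation and dominated convergence. A second use of dominated convergence gives

$$\gamma_M:=N\sum_{a\in\mathcal A}\int b_M(x,a)\,\mu(dx)\longrightarrow0.$$

Now $\Delta_k$ is at most the sum, over all pairs $(x_i,a)$, of the absolute errors in (4) with $v=v_{k-1}$. Condition on the earlier iterations and on $x_1,\dots,x_N$, and apply (4). The $x_i$ have law $\mu$ and are independent of $v_{k-1}$, so taking expectations proves the lemma. □

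**Error due to function approximation.** Write $z_+=\max(z,0)$.

**Lemma 4.2.** *If $n\le\lceil Nm/2\rceil$, then*

$$\mathbb E\Big(F_k-\frac{(1-\alpha)\epsilon}2\Big)_+\le\eta:=\frac{2B}{m}\,e^{-Nm/7}.$$

*Proof.* Choose a maximal set of points of $\mathcal X$ with pairwise distances greater than $2\rho$. The closed balls of radius $\rho$ around them are disjoint and have mass at least $m$, so there are at most $1/m$ of them. The number $S$ of samples in any one ball is binomial. Since $n-1<Nm/2$, Markov's inequality gives

$$\mathbb P(S<n)\le2^{Nm/2}\,\mathbb E\,2^{-S}\le2^{Nm/2}(1-m/2)^N\le(2/e)^{Nm/2}\le e^{-Nm/7}.$$

Thus, except with probability at most $e^{-Nm/7}/m$, every ball contains at least $n$ samples.

By maximality, each $x\in\mathcal X$ is within $2\rho$ of a center. So on this event, the $n$ nearest neighbors of $x$ are within $3\rho$ of $x$. Hence $|\Pi_kv^*-v^*|\le3L\rho$ on $\mathcal X$, and $F_k\le6L\rho=(1-\alpha)\epsilon/2$. Off this event, (1) still gives $F_k\le2B$. □

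**One-step error analysis.** Define a scalar sequence by

$$U_0=\operatorname{span}(v_0-v^*)+\|v_0\|_\infty,\qquad U_k=\alpha U_{k-1}+2\Delta_k+F_k.$$

**Lemma 4.3.** *For every $k\ge0$, we have $\operatorname{span}(v_k-v^*)\le U_k$ and $\|v_k\|_\infty\le U_k+B$.*

*Proof.* We use induction. The case $k=0$ is clear. For $k\ge1$, put $e_i=\widehat v_k(x_i)-v^*(x_i)$. Since $Tv^*=v^*+J^*$, the number $e_i$ is the sum of $(Tv_{k-1}-Tv^*)(x_i)$, a constant independent of $i$, and a term of absolute value at most $\Delta_k$. Lemma 2.1 and the induction hypothesis give

$$\max_ie_i-\min_ie_i\le\alpha U_{k-1}+2\Delta_k=U_k-F_k.$$

By linearity and (1), $\operatorname{span}(v_k-\Pi_kv^*)\le U_k-F_k$. The triangle inequality gives the first claim.

The values $\widehat v_k(x_i)=e_i+v^*(x_i)$ differ from one another by at most $U_k+B$, and their minimum is $0$. So (2) gives the second claim. □

**Proof of Theorem 3.1.** Let $Z_k=(U_k-\epsilon/2)_+$. Subtracting $\epsilon/2$ from the recursion for $U_k$ and taking positive parts yields

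$$Z_k\le\alpha Z_{k-1}+2\Delta_k+\Big(F_k-\frac{(1-\alpha)\epsilon}2\Big)_+.$$

By Lemma 4.3, $\|v_{k-1}\|_\infty\le Z_{k-1}+\epsilon/2+B$. Lemmas 4.1 and 4.2 therefore give

$$\mathbb EZ_k\le(\alpha+2\gamma_M)\,\mathbb EZ_{k-1}+\gamma_M(\epsilon+2B)+\eta.$$

Take $M$ large enough that $\alpha+2\gamma_M<1$, and iterate this inequality. If $\operatorname{span}(v_k-v^*)>\epsilon$, then $Z_k>\epsilon/2$. So Markov's inequality gives

$$\mathbb P\big(\operatorname{span}(v_k-v^*)>\epsilon\big)\le\frac2\epsilon\left[(\alpha+2\gamma_M)^kU_0+\frac{\gamma_M(\epsilon+2B)+\eta}{1-\alpha-2\gamma_M}\right].\tag{5}$$

Letting $k\to\infty$ and then $M\to\infty$ proves (3).

It remains to check the constants. Put $t=4BC/\epsilon$. Then $t^{-d}\le m\le1$, so $t\ge1$ and $n_0\le Nm/2$. Since $C\ge1/(1-\alpha)$, the right side of (3) is at most $t^{d+1}\exp(-N/(7t^d))$. For $N\ge N_0=2(2t)^{2d}\log(2(4t)^d/\delta)$, we have

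$$\frac N{7t^d}\ge t\log\frac{8t^d}\delta\ge t+\log\frac{t^d}\delta\ge\log\frac{t^{d+1}}\delta.$$

Hence the right side of (3) is at most $\delta$. □

*Remark.* The proof also covers two other readings of [12].

- The logarithm in $N_0$ is printed there without brackets. Reading it as $(4t)^d\log(2/\delta)$ only increases $N_0$, because $(s-1)\log2\ge\log s$ for $s\ge4$.
- For a Gaussian kernel, one might restrict $\widehat p_M$ to $\mathcal X$ and renormalize it. This changes $\int_{\mathcal X}v\,\widehat p_M$ by at most $\|v\|_\infty(1-\int_{\mathcal X}\widehat p_M)$. By (4) applied to the indicator of $\mathcal X$, it suffices to double $\gamma_M$.

## 5 NECESSITY OF THE CORRECTIONS

Both examples below have one action, reward $r(x)=\|x\|$, and transitions $P(\cdot|x)=\mu$, whose density is a positive constant on $\mathcal X$. They satisfy the model assumptions of [12] with $\alpha=0$, and any admissible kernel and bandwidths may be used. Since $Tv-r$ is constant for every $v$, we may take $v^*=r$.

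**The number of neighbors.** Let $\mathcal X$ be the closed unit ball. If $n=N$, then $v_k$ is constant on $\mathcal X$, so $\operatorname{span}(v_k-v^*)=1$ for all $k,M\ge1$. For $\epsilon,\delta<1$, this refutes the printed statement for every choice of $B,C$ that allows some $n\le N$.

Our upper bound on $n$, of order $N\epsilon^d$ here, is in fact optimal up to a constant factor. Suppose that $4(4\epsilon)^dN\le n\le N$. The expected number of samples of norm less than $4\epsilon$ is at most $n/4$. So, with probability at least $1/2$, there are at most $n/2$ of them. In that case $\Pi_kr(0)-r(0)\ge2\epsilon$, while $\Pi_kr-r\le0$ on the unit sphere. Thus $\mathbb P(F_k\ge2\epsilon)\ge1/2$.

Because $Tv_{k-1}-r$ is constant, (1) and (2) give

$$\operatorname{span}(v_k-v^*)\ge F_k-2\Delta_k,\qquad\|v_k\|_\infty\le1+2\Delta_k.$$

By Lemma 4.1, $\mathbb E\Delta_{k+1}\le\gamma_M(1+2\mathbb E\Delta_k)$, so $\limsup_k\mathbb E\Delta_k\to0$ as $M\to\infty$. Therefore, however large $N$ is,

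$$\liminf_{M\to\infty}\,\liminf_{k\to\infty}\,\mathbb P\big(\operatorname{span}(v_k-v^*)>\epsilon\big)\ge\tfrac12.$$

**The support of the sampling distribution.** Let $\mathcal X=[0,1]\cup\{2\}$. Almost surely all samples lie in $[0,1]$, so the states $1$ and $2$ have the same nearest neighbors. Hence $v_k(1)=v_k(2)$, and $\operatorname{span}(v_k-v^*)\ge1$ for all $N,n,M$ and $k\ge1$.

For a general compact $\mathcal X$, all sampled states and next states lie in the support of $\mu$ almost surely. Applying Theorem 3.1 to the MDP restricted to this support shows that the conclusion still holds, with spans and $m$ taken over the support.

## 6 CONCLUSIONS

The convergence of ARVL follows from the contraction of the exact Bellman operator and two elementary sampling estimates. Estimation error adds $2\gamma_M$ to the contraction factor in a scalar recursion, and fitting error needs to be measured only at $v^*$. The argument recovers the guarantee of [12] with its two necessary corrections, drops the condition $Mh_M^d\to\infty$, and gives the bound (5) for finite $k$ and $M$.

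## APPENDIX

**Proof of Lemma 2.1.** For probability densities $q,q'$ on $\mathcal X$, subtracting the midpoint of the range of $u$ shows that

$$\Big|\int u\,(q-q')\Big|\le\tfrac12\|q-q'\|_1\operatorname{span}(u).\tag{6}$$

Let $a$ attain the maximum in $Tf(x)$, and let $a'$ attain the maximum in $Tg(x')$. By (6) and Assumption 2.1(d),

$$(Tf-Tg)(x)-(Tf-Tg)(x')\le\int(f-g)\big(p(\cdot|x,a)-p(\cdot|x',a')\big)\le\alpha\operatorname{span}(f-g).$$

This is the contraction property. By (6) and Assumption 2.1(a) and (c), $Tf$ is Lipschitz with constant $L_r+L_p\operatorname{span}(f)/2$.

Fix $x_0\in\mathcal X$. On the continuous functions vanishing at $x_0$, the span is a norm equivalent to the supremum norm, so it is complete. By Banach's fixed point theorem, the contraction $f\mapsto Tf-Tf(x_0)$ has a fixed point $v^*$. It solves the optimality equation with $J^*=Tv^*(x_0)$. By the contraction property, any two bounded solutions differ by a constant. Finally,

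$$\operatorname{span}(v^*)=\operatorname{span}(Tv^*)\le\operatorname{span}(T0)+\alpha\operatorname{span}(v^*)\le2r_{\max}+\alpha\operatorname{span}(v^*).$$

Hence $\operatorname{span}(v^*)\le B$, and $v^*=Tv^*-J^*$ is $L$-Lipschitz. □
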